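\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{D}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Confidence at additive cost for every Lipschitz functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that if a functional of a distribution is Lipschitz in total variation, and some estimator finds it to accuracy $\eps$ from $n$ samples with probability $2/3$, then the plug-in estimator finds it to accuracy $3\eps$ with probability $1-\delta$ from $O\big(\eps^{-1} n \ln n + \eps^{-2}\ln(1/\delta)\big)$ samples.
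This turns the multiplicative cost of the median trick into an additive one, on general sample spaces and with no symmetry assumption.
In the worst case both terms are necessary for every estimator, and the constant $3$ can be replaced by any constant above $2$ but by none below.
\end{abstract}

\vspace{2em}
Sample complexities in learning and distribution testing are usually worked out for success probability $2/3$, on the understanding that repetition will raise it to $1-\delta$.
Repetition multiplies the whole sample size by $\ln(1/\delta)$, however large that size already is.
When can this product be replaced by a sum?

\section{Setup}

Let $\cX$ be a standard Borel space.
A \emph{functional} is a measurable map $G$ from the distributions over $\cX$ to a separable metric space, whose metric we call $\rho$.
Its modulus of continuity in total variation is
$$
\omega(\eta) := \sup \{ \rho(G(P), G(Q)) : \TV(P,Q) \leq \eta \},
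$$
and $G$ is \emph{Lipschitz} if $\omega(\eta) \leq \eta$ for all $\eta$.
A possibly randomized estimator $T$ on $n \geq 1$ samples is \emph{$(\eps,\delta)$-accurate} if
$\Pr_{Z \sim P^n} \big( \rho(T(Z), G(P)) > \eps \big) \leq \delta$
for every distribution $P$ over $\cX$.
The least $n$ for which one exists is $n_G(\eps,\delta)$.
We write $\hat{P}_N$ for the empirical measure of $N$ independent draws from $P$, and call $G(\hat{P}_N)$ the \emph{plug-in estimator}.
The unit point mass at $x$ is $\mathbf{e}_x$, and $a^+ := \max(a,0)$.

The standard way to raise the confidence of an estimator is to run it on disjoint samples and select a central answer.

\begin{theorem}[Median trick \citep{NY83}]
\label{thm:median}
For every functional $G$ and every $\delta \in (0,1)$,
$$
n_G(3\eps,\delta) \leq n_G(\eps,1/3) \cdot \lceil 18 \ln (1/\delta) \rceil .
$$
For real-valued $G$, the same holds with $\eps$ in place of $3\eps$.
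\end{theorem}

\citet{DGPP18}, following a remark of Goldreich, asked for which problems about distributions this multiplicative increase is the best possible, and what the optimal dependence on $\delta$ is when it is not.
The published answers that we know of treat particular problems, with a statistic designed for each.
They cover identity, closeness and independence testing \citep{DGPP18, DGKPP21}, and functionals that are sums over the symbols of a discrete alphabet \citep{ADOS17, HO19}.

\paragraph*{Lipschitz functionals.}
The distance $\inf_{R \in \mathcal{P}} \TV(P,R)$ to any property $\mathcal{P}$ is Lipschitz, and estimating it amounts to tolerant testing of $\mathcal{P}$ at every threshold.
The best achievable risk $\inf_h \E_{x \sim P}[\mathrm{loss}(h,x)]$ of any class under a loss in $[0,1]$ is Lipschitz, which covers the Bayes error and optimal clustering costs.
So is the sorted vector of probabilities of a discrete distribution, with $\rho$ equal to half the $\ell_1$ distance.

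\section{Main results}

\subsection{An additive bound}

We prove that the existence of any good estimator forces the plug-in estimator to be good, with an exponential tail, at a slightly larger sample size.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $G$ be any functional with $n_G(\eps,1/3) \leq n$, let $\eta \in (0,1]$, and let
\begin{align}
\label{eq:size}
N \geq C \left( \frac{n \ln (2n)}{\eta} + \frac{1}{\eta^2} \right).
\end{align}
Then for every distribution $P$ over $\cX$,
\begin{align*}
\Pr \Big( \rho\big(G(\hat{P}_N), G(P)\big) > 2\eps + 3\omega(\eta) \Big) \leq e^{-N\eta^2/2}.
\end{align*}
\end{theorem}

\begin{corollary}
\label{cor:lip}
There is an absolute constant $C'$ with the following property.
If $G$ is Lipschitz, $n_G(\eps,1/3) \leq n$, and $\gamma, \delta \in (0,1]$, then the plug-in estimator is $(2\eps+\gamma,\delta)$-accurate whenever
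\begin{align}
\label{eq:additive}
N \geq C' \left( \frac{n \ln (2n)}{\gamma} + \frac{\ln(2/\delta)}{\gamma^2} \right).
\end{align}
\end{corollary}

To compare with Theorem \ref{thm:median}, take $\gamma = \eps$ to be a constant and $\delta = e^{-n}$.
The median trick uses order $n^2$ samples, while \eqref{eq:additive} is of order $n \ln n$.
The plug-in estimator also needs no knowledge of $n$, $\eps$ or $\delta$.

For $\delta \leq 1/3$, every Lipschitz $G$ that takes two values more than $3\eps$ apart satisfies\footnote{
Let $\rho(G(P),G(Q)) > 3\eps$. The values of $G$ at $(1-\frac{\eps}{2})P + \frac{\eps}{2}Q$ and at $(1-\frac{\eps}{2})Q + \frac{\eps}{2}P$ are more than $2\eps$ apart. Both distributions are at least $\frac{\eps}{2}(P+Q)$, a measure of mass $\eps$. So the two failure probabilities of any estimator on $N$ samples sum to at least $\eps^N$.}
$$
n_G(\eps,\delta) \geq \max \left\{ n_G(\eps,1/3), \; \frac{\ln(1/(2\delta))}{\ln(1/\eps)} \right\}.
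$$
At fixed accuracy, the sample complexity of each such functional is therefore $n_G(\eps,1/3) + \ln(1/\delta)$, up to a factor $O_{\eps}(\ln (2n))$ and a constant factor in the accuracy.

\subsection{Optimality}

The second term of \eqref{eq:additive} is already needed to estimate the bias of a coin.
The first term is also needed, by every estimator, with both its factor $\ln n$ and its factor $1/\gamma$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c > 0$ such that, for every $\gamma \in (0,c]$ and all sufficiently large $n$ (depending on $\gamma$), some real-valued Lipschitz functional $G$ on a finite space has
\begin{align*}
n_G\big(n^{-1/5}, 1/3\big) \leq n
\qquad \text{and} \qquad
n_G\big(\gamma, e^{-\gamma^2 n}\big) \geq c \, \frac{n \ln n}{\gamma}.
\end{align*}
\end{theorem}

At this confidence level the second term of \eqref{eq:additive} is only $O(n)$.
The initial accuracy $n^{-1/5}$ is negligible next to $\gamma$, so Corollary \ref{cor:lip} and Theorem \ref{thm:lower} match up to an absolute constant.

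The remaining loss in Corollary \ref{cor:lip} is the doubling of $\eps$.
This is an exact threshold.

\begin{theorem}
\label{thm:two}
There is an absolute constant $c > 0$ such that, for every $\eps \in (0,1/10]$ and all sufficiently large $n$, some real-valued Lipschitz functional $G$ on a finite space has $n_G(\eps,1/3) \leq n$ and
\begin{align*}
n_G(\eps',\delta) \geq c \min \left\{ n \sqrt{\ln(1/\delta)}, \; n^2 \right\}
\qquad \text{for all } \eps' < 2\eps \text{ and } \delta \leq 1/4.
\end{align*}
\end{theorem}

Taking $\ln(1/\delta)$ to be a small multiple of $n^2$ rules out any bound of the form $o(n^2) + O(\ln(1/\delta))$ below accuracy $2\eps$.
At any fixed accuracy above $2\eps$, the bound $O(n \ln n + \ln(1/\delta))$ holds.

\subsection{Further consequences}

Throughout this subsection $G$ is Lipschitz, $\eps \leq 1$, and $n = n_G(\eps,1/3)$.

For entropy and several related functionals, optimal estimators achieve with $n$ samples what the plug-in estimator achieves with $n \ln n$, an effect that \citet{JVHW15} call effective sample size enlargement.
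Corollary \ref{cor:lip} shows that, at fixed accuracy, no Lipschitz functional allows a larger gain.
Suppose that $N \geq 4C'/\eps^2$ and that the plug-in estimator on $N$ samples is not $(3\eps,1/3)$-accurate. Then
\begin{align*}
n \ln (2n) \geq \frac{\eps N}{2C'} .
\end{align*}
A lower bound for all estimators thus follows from a single distribution on which the plug-in estimator fails.
For example, the empirical measure of $\lfloor k/2 \rfloor$ uniform draws from $k$ symbols is at distance at least $1/2$ from uniform.
This recovers the known $\Omega(k/\ln k)$ bound for estimating the distance to uniformity \citep[see][]{VV11}.

Privacy and robustness follow as well, because changing one sample point moves $G(\hat{P}_N)$ by at most $1/N$.
Let $G$ be real-valued, and let $N$ satisfy \eqref{eq:additive} with $\gamma = \eps$.
Adding Laplace noise of scale $1/(\alpha N)$ makes the plug-in estimator $\alpha$-differentially private \citep{DMNS06}.
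Even if an adversary sees the sample and replaces $\xi N$ of its points, the error is at most
$$
3\eps + \xi + \frac{\ln(1/\delta)}{\alpha N}
$$
with probability at least $1 - 2\delta$.
The generic alternatives apply more widely, but cost more here when $\alpha$ is small or $n$ is large.
Subsample-and-aggregate \citep{NRS07} multiplies $n$ by order $1/\alpha$.
The reduction from adaptive to oblivious corruption of \citet{BV25} uses order $n^4 \ln^2 |\cX|$ samples.

\section{Discussion}

The upper bound rests on a statement that does not mention $G$.
After small random perturbations, a distribution and its own empirical measure on about $n \ln n$ points cannot be told apart from $n$ samples.
For a random distribution $Q$, write $\E[Q^n]$ for the law of $n$ points that are drawn independently from $Q$ once $Q$ has been drawn.

\begin{lemma}
\label{lem:worlds}
Fix a distribution $P$ over $\cX$, an integer $n \geq 1$, and $\eta \in (0,1]$.
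Let $N$ satisfy \eqref{eq:size}, for a large enough absolute constant $C$.
There are random distributions $Q_0$ and $Q_1$, the second defined jointly with $\hat{P}_N$, such that
\begin{enumerate}[(a)]
\item $\Pr \big( \TV(Q_0, P) > \eta \big) \leq 0.01$;
\item $\Pr \big( \TV(Q_1, \hat{P}_N) > \eta \big) \leq 0.02$;
\item $\TV \big( \E[Q_0^n], \E[Q_1^n] \big) \leq 0.04$.
\end{enumerate}
\end{lemma}

The closest earlier result is due to \citet{Valiant11}.
For continuous, label-invariant properties on $k$ symbols, he showed that a canonical tester based on the frequently observed symbols is optimal up to a factor $k^{o(1)}$ at fixed accuracy.
His proof also perturbs two distributions until their moments match.
Moment matching for Poisson mixtures, and its link with polynomial approximation, are standard tools \citep{RRSS09, VV11, JVHW15, WY16}, and Lemma \ref{lem:moments} below is of this kind.
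What is different in Lemma \ref{lem:worlds} is that the perturbing atoms are placed at independent draws from $P$ itself.
Their locations then have the same law on both sides, so neither label invariance nor a finite alphabet is needed.

The step from constant probability to an exponential tail is the argument of \citet{Marton86}.
The lower bounds use the secret sharing scheme of \citet{ISN89}.
Symbols that encode a whole support also appear in the separation of \citet{LBK25}, and Bessel functions and Laguerre polynomials are used to extrapolate from $n$ to $n \ln n$ samples by \citet{OSW16}.

The results have limits.
The initial estimator must be accurate for all distributions, which excludes promise problems.
Indeed, uniformity testing on $k$ symbols needs order $\sqrt{k \ln(1/\delta)} + \ln(1/\delta)$ samples \citep{DGPP18}.
We make no claim about the time needed to evaluate $G(\hat{P}_N)$.
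For functionals that are sums over symbols, tailored estimators can avoid the factor $\ln n$ over a wide range of $\delta$ \citep{ADOS17, HO19}.
Finally, \eqref{eq:additive} is the best bound of its additive form, but it is not the best bound at every $\delta$, since Theorem \ref{thm:median} is better when $\ln(1/\delta) \ll \eps^{-1}\ln n$.
We do not determine the worst-case sample complexity at intermediate confidence levels.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\omega(\eta) < \infty$.
Let $T$ be an $(\eps,1/3)$-accurate estimator on $n$ samples.
Take $Q_0, Q_1$ from Lemma \ref{lem:worlds}, and for $b = 0,1$ draw $Z_b \sim Q_b^n$ conditionally on everything drawn so far.
Applying the guarantee of $T$ to each realization of $Q_b$, and then parts (a) and (b) of the lemma, gives
\begin{align}
\label{eq:w0}
\Pr \big( \rho(T(Z_0), G(P)) > \eps + \omega(\eta) \big) &\leq \tfrac{1}{3} + 0.01, \\
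\label{eq:w1}
\Pr \big( \rho(T(Z_1), G(\hat{P}_N)) > \eps + \omega(\eta) \big) &\leq \tfrac{1}{3} + 0.02.
\end{align}
The point $G(P)$ is not random.
So by part (c), \eqref{eq:w0} holds with $Z_1$ in place of $Z_0$ once $0.04$ is added to its right side.
Combine this with \eqref{eq:w1} by the triangle inequality.
Since $\frac{2}{3} + 0.07 < \frac{3}{4}$, the set
$$
A := \{ y \in \cX^N : \rho(G(\hat{\mu}_y), G(P)) \leq 2\eps + 2\omega(\eta) \}
$$
has $P^N(A) \geq 1/4$, where $\hat{\mu}_y$ is the empirical measure of $y$.

It remains to bound the probability of
$$
B := \{ y \in \cX^N : \rho(G(\hat{\mu}_y), G(P)) > 2\eps + 3\omega(\eta) \},
$$
which we may assume is positive.
If $y \in A$ and $y' \in B$, then $\rho(G(\hat{\mu}_y), G(\hat{\mu}_{y'})) > \omega(\eta)$.
Hence $\TV(\hat{\mu}_y, \hat{\mu}_{y'}) > \eta$, and $y, y'$ differ in more than $\eta N$ coordinates.

Let $\mu_A$ and $\mu_B$ be $P^N$ conditioned on $A$ and on $B$.
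Their relative entropies are $\KL(\mu_A \,\|\, P^N) = -\ln P^N(A)$ and $\KL(\mu_B \,\|\, P^N) = -\ln P^N(B)$ \citep{Csiszar84, Bal20}.
Marton's inequality \citep[Chapter 8]{Marton86, BLM13} states that any law $\mu$ on $\cX^N$ can be coupled with $P^N$ so that the expected number of differing coordinates is at most $\sqrt{N \KL(\mu \,\|\, P^N)/2}$.
Gluing two such couplings gives a coupling of $\mu_A$ and $\mu_B$, and therefore
\begin{align*}
\eta \leq \sqrt{\frac{\ln 4}{2N}} + \sqrt{\frac{-\ln P^N(B)}{2N}} .
\end{align*}
By \eqref{eq:size}, the first term on the right is at most $\eta/2$. So $-\ln P^N(B) \geq N\eta^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
Apply Theorem \ref{thm:main} with $\eta = \gamma/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:worlds}]
Set $m := 200n$, $\ell := \lceil \log_2 (300 m) \rceil$, and $s := m/N$.
For large enough $C$, \eqref{eq:size} implies
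\begin{align}
\label{eq:conditions}
24 \ell s \leq \eta/400
\qquad \text{and} \qquad
N \geq 400/\eta^2 .
\end{align}
Write $\pi_j(v) := e^{-v} v^j / j!$ for $v \geq 0$, with $\pi_0(0) = 1$, and write $\|\cdot\|$ for the total variation norm of a signed measure.
Lemma \ref{lem:moments} gives finitely supported nonnegative measures $\sigma_0, \sigma_1$ on $[0,\infty)$, each of mass at most $\eta/400$, such that $\beta_0 := \mathbf{e}_0 + \sigma_0$ and $\beta_1 := \mathbf{e}_s + \sigma_1$ satisfy
\begin{align}
\label{eq:matched}
m \sum_{j \geq 0} \left| \int \pi_j \, d(\beta_1 - \beta_0) \right| \leq 3m \cdot 2^{-\ell} \leq 0.01 .
\end{align}

\emph{Construction.}
To a finitely supported nonnegative measure $\beta$ on $[0,\infty)$, associate the random measure
\begin{align*}
\Lambda[\beta] := m \beta(\{0\}) \, P + \sum_{v > 0} v \sum_{i=1}^{M_v} \mathbf{e}_{X_{v,i}} ,
\end{align*}
where the $M_v \sim \Poi(m\beta(\{v\})/v)$ and the $X_{v,i} \sim P$ are all independent.
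Its expected total mass is $m\|\beta\|$.
In particular $\Lambda[\mathbf{e}_0] = mP$, and $\Lambda[\mathbf{e}_s] = s \sum_{i \leq N'} \mathbf{e}_{X_i}$ with $N' \sim \Poi(N)$ and an independent i.i.d.\ sequence $X_1, X_2, \ldots$ from $P$.
Let $\hat{P}_N$ and $\hat{P}_{N'}$ be the empirical measures of the first $N$ and the first $N'$ terms of this sequence.
Independently of these, draw $R_b$ with the law of $\Lambda[\sigma_b]$, and set
\begin{align*}
\Lambda_0 := mP + R_0, \qquad
\Lambda_1 := s \sum_{i \leq N'} \mathbf{e}_{X_i} + R_1, \qquad
Q_b := \Lambda_b / \Lambda_b(\cX) .
\end{align*}
If $\Lambda_1 = 0$, set $Q_1 := P$.

\emph{Parts (a) and (b).}
Since $\E[R_b(\cX)] \leq \eta m/400$, we have $R_b(\cX) \leq \eta m/4$ with probability at least $0.99$.
Part (a) follows from $\TV(Q_0,P) \leq R_0(\cX)/m$.
By Chebyshev's inequality and \eqref{eq:conditions}, $|N' - N| \leq \eta N/2$ with probability at least $0.99$, and then $sN' \geq m/2$.
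So with probability at least $0.98$,
\begin{align*}
\TV(Q_1, \hat{P}_N)
\leq \TV(Q_1, \hat{P}_{N'}) + \TV(\hat{P}_{N'}, \hat{P}_N)
\leq \frac{R_1(\cX)}{sN'} + \frac{|N'-N|}{N}
\leq \eta .
\end{align*}

\emph{Part (c).}
Given $\Lambda_b$, let $\Pi_b$ be a Poisson process with intensity $\Lambda_b$, viewed as a finite multiset in $\cX$.
We find its unconditional law by treating each summand of the intensity separately.

Consider $\Lambda[\beta]$.
Each of the $M_v$ atoms of weight $v$ contributes $\Poi(v)$ copies of its location.
By Poisson thinning, the numbers of these atoms that contribute exactly $j$ copies, for $j \geq 1$, are independent Poisson variables with means
$$
\frac{m\beta(\{v\})}{v} \, \pi_j(v) = \frac{m}{j} \, \beta(\{v\}) \, \pi_{j-1}(v),
$$
and their locations are i.i.d.\ from $P$.
The summand $m\beta(\{0\})P$ contributes $\Poi(m\beta(\{0\}))$ independent draws from $P$, one copy of each, which agrees with the right side above at $v=0$.
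Adding the independent contributions, $\Pi_b$ has the law of
\begin{align*}
\sum_{j \geq 1} j \sum_{i=1}^{F_j} \mathbf{e}_{Y_{j,i}},
\qquad
F_j \sim \Poi \left( \frac{m}{j} \int \pi_{j-1} \, d\beta_b \right), \quad Y_{j,i} \sim P,
\end{align*}
with all these variables independent.
The $Y_{j,i}$ may coincide, so this holds whether or not $P$ has atoms.
Only the means of the $F_j$ depend on $b$.
Since $\TV(\Poi(\lambda),\Poi(\lambda')) \leq |\lambda - \lambda'|$, \eqref{eq:matched} shows that the laws of $\Pi_0$ and $\Pi_1$ are within $0.01$ in total variation.

List $\Pi_b$ in uniformly random order, and let $W_b$ be its first $n$ points, or a failure symbol if $|\Pi_b| < n$.
The laws of $W_0$ and $W_1$ are within $0.01$ as well.
Given $\Lambda_b$, the list is distributed as the first $\Poi(\Lambda_b(\cX))$ terms of an i.i.d.\ sequence from $Q_b$.
So the law of $W_b$ is within $\Pr(|\Pi_b| < n)$ of $\E[Q_b^n]$.
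Because $\Lambda_0(\cX) \geq m$, Chebyshev's inequality gives $\Pr(|\Pi_0| < n) \leq m/(m-n)^2 \leq 0.01$, and hence $\Pr(|\Pi_1| < n) \leq 0.02$.
The three errors sum to at most $0.04$.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $\ell \geq 1$ be an integer and $0 < s \leq 1/(24\ell)$.
There are finitely supported nonnegative measures $\sigma_0, \sigma_1$ on $[0,\infty)$ with $\|\sigma_0\| + \|\sigma_1\| \leq 24\ell s$, such that $\tau := (\mathbf{e}_s + \sigma_1) - (\mathbf{e}_0 + \sigma_0)$ satisfies
$\sum_{j \geq 0} \left| \int \pi_j \, d\tau \right| \leq 3 \cdot 2^{-\ell}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $I := [0,\ell/12]$, which contains $s$.
Give the polynomials of degree at most $\ell$ the supremum norm on $I$.
Markov's polynomial inequality \citep{BE95} states that $\|p'\|_{\infty} \leq (2\ell^2/|I|) \|p\|_{\infty} = 24\ell \|p\|_{\infty}$ on this space.
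So the linear functional $p \mapsto p(s) - p(0)$ has norm at most $24\ell s$.

The space is finite-dimensional and $I$ is compact, so the dual unit ball is the convex hull of the functionals $p \mapsto \pm p(v)$ with $v \in I$.
Thus there is a finitely supported signed measure $\sigma$ on $I$, with $\|\sigma\| \leq 24\ell s$, such that $p(s) - p(0) = \int p \, d\sigma$ for all such $p$.
Let $\sigma_0$ and $\sigma_1$ be its positive and negative parts.
Then $\tau$ is supported on $I$, has $\|\tau\| \leq 3$, and integrates every polynomial of degree at most $\ell$ to zero.
Expanding $\pi_j(v) = \sum_{i \geq 0} (-1)^i v^{i+j}/(i! \, j!)$,
\begin{align*}
\sum_{j \geq 0} \left| \int \pi_j \, d\tau \right|
\stackrel{(a)}{\leq} 3 \sum_{i+j > \ell} \frac{(\ell/12)^{i+j}}{i! \, j!}
= 3 \sum_{q > \ell} \frac{(\ell/6)^q}{q!}
\stackrel{(b)}{\leq} 3 \sum_{q > \ell} (e/6)^q
\leq 3 \cdot 2^{-\ell},
\end{align*}
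where (a) holds because the terms with $i + j \leq \ell$ vanish, and (b) uses $q! \geq (q/e)^q$.
\end{proof}

Both lower bounds use the following family.
Fix integers $k, r \geq 1$ and set $K := 2rk$.
Let $\cZ$ be the set of tuples $z = (z_1,\ldots,z_k)$ of $r$-element subsets of $[2r]$.
For $w \in \{-1,1\}^{\cZ}$, define $\sgn(w) := \prod_{z} w_z$ and the $K$ symbols
$$
x_w(i,a) := \big( i, \, a, \, (w_z)_{z \,:\, a \notin z_i} \big), \qquad i \in [k], \; a \in [2r].
$$
We call $i$ the \emph{bucket} of this symbol and $a$ its \emph{slot}.
Let $S_w$ be the set of these symbols, let $P_w$ be uniform on $S_w$, and let $\cX := \bigcup_w S_w$.
Say that a distribution $P$ over $\cX$ \emph{fits} $w$ if
\begin{enumerate}[(i)]
\item $P(S_w) \geq P(S_{w'}) + 1/10$ for all $w' \neq w$, and
\item at least $2K/3$ symbols of $S_w$ have $P(x) \geq 1/(20K)$.
\end{enumerate}
By (i), a distribution fits at most one $w$.
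Finally, let $p_N$ be the probability that $N$ balls, thrown independently and uniformly into $k$ buckets, leave at most $r$ balls in every bucket.

\begin{lemma}
\label{lem:family}
This family has the following properties.
\begin{enumerate}[(a)]
\item If $w \neq w'$, then $S_w$ and $S_{w'}$ share at most $r$ symbols in each bucket. In particular, $|S_w \cap S_{w'}| \leq K/2$.
\item If $\sgn(w) G(P_w) > \gamma$ for all $w$, then no estimator of $G$ on $N$ samples is $(\gamma,\delta)$-accurate with $\delta < p_N/2$.
\item For any positive integer $n_0 \leq 20K$, there is a procedure that uses $3n_0$ samples from $P$ and always returns some $\hat{w}$, such that if $P$ fits $w$, then
\begin{align}
\label{eq:find}
\Pr(\hat{w} \neq w) \leq \exp \left( - \frac{k}{3} \Big( \frac{n_0}{40K} \Big)^{r+1} \right) + e^{-n_0/3} + 2 (2n_0)^{r+1} e^{-n_0/200}.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:family}]
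For (a), choose $z$ with $w_z \neq w'_z$. Then $x_w(i,a) \neq x_{w'}(i,a)$ whenever $a \notin z_i$.

For (b), draw $w$ uniformly and sample from $P_w$.
The buckets and slots of the $N$ samples are uniform and independent of $w$.
With probability $p_N$, no bucket occurs more than $r$ times.
Condition on any such sequence of buckets and slots, and choose $z$ so that each $z_i$ contains all the slots seen in bucket $i$.
Flipping $w_z$ leaves the sample unchanged and reverses $\sgn(w)$, so it moves $G(P_w)$ by more than $2\gamma$.
The estimator therefore errs by more than $\gamma$ with conditional probability at least $1/2$.
Its failure probability is at least $p_N/2$ on average over $w$, and hence for some $w$.

For (c), take a first batch of $\Poi(n_0)$ samples.
Call $w'$ a candidate if this batch contains $r+1$ distinct symbols of $S_{w'}$ from one bucket.
Return a candidate $w'$ for which $S_{w'}$ has the largest empirical mass in a second batch of $n_0$ samples.
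Return an arbitrary answer if there is no candidate, or if the first batch would need more than $2n_0$ samples.
The latter has probability at most $e^{-n_0/3}$.

Suppose that $P$ fits $w$.
At least $k/3$ buckets contain $r+1$ of the symbols in (ii), because otherwise there would be fewer than $\frac{k}{3} \cdot 2r + \frac{2k}{3} \cdot r = 2K/3$ such symbols.
In a Poisson batch these symbols appear independently, each with probability at least $1 - e^{-n_0/(20K)} \geq n_0/(40K)$.
So the first term of \eqref{eq:find} bounds the probability that $w$ is not a candidate.

By (a), any $r+1$ distinct symbols from one bucket lie in at most one $S_{w'}$, so there are at most $(2n_0)^{r+1}$ candidates.
By Hoeffding's inequality, the last term of \eqref{eq:find} bounds the probability that the empirical mass of some candidate is off by $1/20$ or more.
If none of these events occurs, (i) ensures that $\hat{w} = w$.
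\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\gamma \leq c := 1/40000$. All asymptotics are for $n \to \infty$.
Set
\begin{align*}
u := 200\gamma \leq \frac{1}{100}, \qquad
n_0 := \left\lfloor \frac{n}{5} \right\rfloor, \qquad
r := \left\lceil \sqrt{\ln n} \right\rceil, \qquad
k := \left\lfloor \frac{n_0 \ln n_0}{4ru} \right\rfloor,
\end{align*}
and let $K = 2rk$, $m := uK$, and $t := m/n_0$.
Then $t \leq \frac{1}{2} \ln n_0$, $t \to \infty$, and $K = (1+o(1)) \, n \ln n/(2000\gamma)$.

\emph{The functional.}
With $J_0$ the Bessel function of order zero, define for $v \geq 0$
\begin{align*}
\Psi(v) := 1 - J_0(2\sqrt{v})
= 1 - \sum_{q \geq 0} \frac{(-v)^q}{(q!)^2}
= \frac{1}{\pi} \int_0^{\pi} \big( 1 - \cos(2\sqrt{v} \sin\theta) \big) \, d\theta .
\end{align*}
The integral shows that $\Psi \leq 2$ and $|\Psi'| \leq 1$.
The alternating Taylor bounds for the cosine give $v - v^2/4 \leq \Psi(v) \leq v - v^2/4 + v^3/36$.
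Using the last bound for $v \leq 8$ and $\Psi \leq 2$ for $v > 8$, we get
\begin{align}
\label{eq:psi}
\Psi(v) \leq v \left( 1 - \tfrac{2}{9} \min(v,1) \right).
\end{align}
Define
\begin{align*}
\Gamma_w(P) &:= \frac{1}{m} \sum_{x \in S_w} \Psi(mP(x)) - 1 + \frac{5u}{18}, \\
G(P) &:= \frac{1}{4} \Big( \max_{\sgn(w) = 1} \Gamma_w(P)^+ - \max_{\sgn(w) = -1} \Gamma_w(P)^+ \Big).
\end{align*}
Since $|\Gamma_w(P) - \Gamma_w(Q)| \leq 2\TV(P,Q)$, the functional $G$ is Lipschitz.

We claim that $P$ fits $w$ whenever $\Gamma_w(P) > 0$.
Let $H := \{ x \in S_w : mP(x) \leq 1 \}$.
By \eqref{eq:psi}, $\Gamma_w(P) > 0$ implies
$$
P(\cX \setminus H) + m \sum_{x \in H} P(x)^2 < \frac{5u}{4} .
$$
Hence $P(\cX \setminus H) \leq 1/80$ and $\sum_{x \in H} P(x)^2 \leq 5/(4K)$.
By the Cauchy--Schwarz inequality, every $E \subseteq \cX$ satisfies
\begin{align}
\label{eq:spread}
P(E) \leq \frac{1}{80} + \sqrt{\frac{5 \, |E \cap S_w|}{4K}} .
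\end{align}
Now $P(S_w) \geq 79/80$, while \eqref{eq:spread} and Lemma \ref{lem:family}(a) give $P(S_{w'}) \leq 1/80 + \sqrt{5/8} < 0.81$ for $w' \neq w$. This gives (i).
The set $E := \{x \in S_w : P(x) \geq 1/(20K)\}$ has $P(E) \geq 79/80 - 1/20 = 75/80$.
So \eqref{eq:spread} gives $|E| \geq \frac{4}{5} (74/80)^2 K > 2K/3$, which is (ii).

In particular, at most one $\Gamma_w(P)$ is positive.
If one is, then $G(P) = \sgn(w)\Gamma_w(P)/4$, and otherwise $G(P) = 0$.
Also $\Gamma_w(P_w) = \Psi(u)/u - 1 + 5u/18 \geq u/36$, so
\begin{align}
\label{eq:gap}
\sgn(w) G(P_w) \geq u/144 > \gamma .
\end{align}

\emph{Estimation at constant confidence.}
Use $3n_0$ samples to compute $\hat{w}$ as in Lemma \ref{lem:family}(c).
For large $n$ we have $K \geq k \geq n_0$ and
$$
\Big( \frac{n_0}{40K} \Big)^{r+1} = \Big( \frac{u}{40t} \Big)^{r+1} = n^{-o(1)},
\qquad
(2n_0)^{r+1} = e^{o(n)} .
$$
So the right side of \eqref{eq:find} tends to $0$.

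Next take $\Poi(n_0)$ fresh samples, and let $Y_x$ be the number of occurrences of $x$.
These counts are independent, with $Y_x \sim \Poi(n_0 P(x))$.
The Laguerre polynomials $L_y(t) := \sum_{q=0}^{y} \binom{y}{q} (-t)^q/q!$ satisfy $L_0 = 1$ and $|L_y(t)| \leq e^{t/2}$ for $t \geq 0$ \citep[Section 7.21]{Szego75}.
Since $\E \binom{Y_x}{q} = (n_0P(x))^q/q!$, we have $\E[1 - L_{Y_x}(t)] = \Psi(mP(x))$.
Conditionally on $\hat{w}$, the statistic
$$
\hat{\Gamma} := \frac{1}{m} \sum_{x \in S_{\hat{w}}} \big( 1 - L_{Y_x}(t) \big) - 1 + \frac{5u}{18}
$$
therefore has mean $\Gamma_{\hat{w}}(P)$. Its variance is at most
$$
\frac{4e^t}{m^2} \sum_{x} \Pr(Y_x \geq 1) \leq \frac{4 e^t n_0}{m^2} \leq \frac{4}{t^2 \sqrt{n_0}} .
$$
By Chebyshev's inequality, $|\hat{\Gamma} - \Gamma_{\hat{w}}(P)| \leq n^{-1/5}$ with probability $1 - o(1)$.

Output $\sgn(\hat{w}) \hat{\Gamma}^+/4$.
If some $\Gamma_w(P)$ is positive, then $P$ fits $w$, and $\hat{w} = w$ with probability $1-o(1)$.
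If none is, then $\Gamma_{\hat{w}}(P)^+ = 0 = G(P)$ whatever $\hat{w}$ is.
In both cases the output is within $n^{-1/5}$ of $G(P)$ with probability $1-o(1)$, uniformly in $P$.
Giving up when the last batch exceeds $2n_0$ samples adds at most $e^{-n_0/3}$ to the failure probability.
Thus $n_G(n^{-1/5},1/3) \leq 5n_0 \leq n$ for large $n$.

\emph{Estimation at high confidence.}
Let $N := \lfloor K/16 \rfloor$.
Throw $\Poi(K/8)$ balls into the $k$ buckets.
The loads are independent $\Poi(r/4)$ variables, and by the Chernoff bound each exceeds $r$ with probability at most $e^{-r/4}(e/4)^r \leq e^{-r/2}$.
Fewer than $N$ balls are thrown with probability at most $e^{-K/64}$.
As $p_N$ is nonincreasing in $N$,
$$
p_N \geq \big( 1 - e^{-r/2} \big)^k - e^{-K/64} .
$$
Here $k e^{-r/2} = o(n)$ and $K/n \to \infty$.
So $p_N \geq e^{-o(n)}$, which exceeds $2e^{-\gamma^2 n}$ for large $n$.
By \eqref{eq:gap} and Lemma \ref{lem:family}(b),
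$$
n_G\big(\gamma, e^{-\gamma^2 n}\big) > N = (1+o(1)) \, \frac{n \ln n}{32000\,\gamma},
$$
which is at least $c \, n \ln n/\gamma$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $n_0 := \lfloor n/3 \rfloor$, $r := 1$, and $k := \lfloor n_0^2/10^5 \rfloor$, and define
$$
G(P) := \sum_{w} \sgn(w) \big( 2\eps - \TV(P,P_w) \big)^+ .
$$
By Lemma \ref{lem:family}(a), $\TV(P_w,P_{w'}) \geq 1/2 > 4\eps$ for $w \neq w'$, so at most one term is nonzero.
If the nonzero terms at $P$ and $Q$ belong to distinct $w$ and $w'$, then
$$
|G(P) - G(Q)| \leq 4\eps - \TV(P,P_w) - \TV(Q,P_{w'}) \leq \TV(P,Q)
$$
by the triangle inequality.
In every other case a single Lipschitz term gives both values. So $G$ is Lipschitz.

If $\TV(P,P_w) < 2\eps \leq 1/5$, then $P$ fits $w$.
Indeed $P(S_w) > 4/5$ and $P(S_{w'}) < 7/10$ for $w' \neq w$, which gives (i).
Each symbol of $S_w$ with mass below $1/(20K)$ contributes more than $19/(20K)$ to $\sum_x (P_w(x) - P(x))^+ = \TV(P,P_w)$.
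So there are fewer than $K/3$ of them, which gives (ii).

For large $n$ we have $n_0 \leq 20K$, and the right side of \eqref{eq:find} is at most $e^{-5} + o(1) < 1/3$.
Compute $\hat{w}$ and output $\eps \sgn(\hat{w})$.
If $G(P) = 0$, the error is exactly $\eps$.
Otherwise $P$ fits some $w$ with $\sgn(w) G(P) \in (0,2\eps]$, and the error is at most $\eps$ whenever $\hat{w} = w$.
So $n_G(\eps,1/3) \leq n$.

On the other hand, $\sgn(w) G(P_w) = 2\eps > \eps'$ for all $w$.
For $N \leq k/2$ we have $p_N = \prod_{i<N} (1 - i/k) \geq e^{-N^2/k}$.
Lemma \ref{lem:family}(b) then gives
$$
n_G(\eps',\delta) \geq \min \left\{ k/2, \; \sqrt{k \ln (1/(2\delta))} \right\}.
$$
The theorem follows, because $k$ is of order $n^2$ and $\ln(1/(2\delta)) \geq \frac{1}{2}\ln(1/\delta)$ for $\delta \leq 1/4$.
\end{proof}

\end{document}
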